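# WHICH FAIRNESS NOTIONS SURVIVE LOCAL PRIVACY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fair learning with private sensitive attributes often relies on an invariance property: a model is fair for the privatized groups if and only if it is fair for the true groups. This is known for parity of linear-fractional statistics. In this paper, we find all continuous real statistics with this property, for any fixed group proportions and any fixed locally private mechanism with finitely many outputs. They are the statistics whose level sets are hyperplanes, with one exception. For two groups and a mechanism with mirror-image posteriors, quadratic statistics such as the variance also survive. Outside this exception, the linear-fractional notions are the only rational ones.

## 1 INTRODUCTION

Most group fairness requirements ask that some statistic of a model's behavior be equal across demographic groups. The statistic may be a selection rate, a precision, an AUC, a median score, or an error variance. Checking such a requirement takes group membership, which people may be willing to report only through a locally differentially private mechanism.

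Mozannar et al. (2020) observed that the reported groups can sometimes stand in for the true ones. For conditional probabilities, parity across reported groups is equivalent to parity across true groups. A learner can then use an ordinary fair training routine without knowing the privacy budget. *The Cost of Privacy in Fair Machine Learning* (henceforth CPF) extends the equivalence to linear-fractional statistics. It concludes that, for these statistics, privacy costs a constant factor in statistical efficiency.

This conclusion depends on the equivalence. Without it, the private training problem can have an unfair solution even with infinite data. We therefore ask how far the equivalence extends. Our answer is

1. **exhaustive:** We give a necessary and sufficient condition at each fixed mechanism and each fixed vector of group proportions, assuming only that the statistic is continuous.
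2. **explicit:** Quantile parity survives every full-rank mechanism, and the efficiency formula of CPF extends to it. Parity of AUC, Matthews correlation, or Cohen's kappa survives no mechanism. Variance parity survives some $\varepsilon$-private mechanism exactly when there are two groups, with proportions $\pi_0,\pi_1$, and $\varepsilon>2|\log(\pi_0/\pi_1)|$.

Section 2 sets up the problem, Section 3 states the classification and its extensions, and Section 4 works out examples. Section 5 discusses the scope of the results. The proofs are in Appendices A–E.

### 1.1 RELATED WORK

Three lines of work bear on our question: fairness with noisy attributes, property elicitation, and non-expected utility theory.

In the first line, Lamy et al. (2019), Mozannar et al. (2020) and CPF give sufficient conditions for invariance, all within the linear-fractional class. Celis et al. (2021) handle linear-fractional constraints by inverting a known noise matrix. We know of no earlier converse to the invariance results.

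In the second line, statistics whose level sets are hyperplanes are called identifiable. Under regularity conditions they coincide with the elicitable statistics (Osband, 1985; Steinwart et al., 2014). Noarov & Roth (2023) show that this class also governs multicalibration. Their argument compares a mixture with its components at a freely chosen weight. Invariance only compares mixtures with each other, at weights fixed by the mechanism, and our answer accordingly has an exceptional case.

The mathematically closest work is in the third line. Chew, Epstein & Segal (1991) introduced *mixture symmetry*. They showed that continuous mixture-symmetric preferences that are monotone under stochastic dominance consist of quadratic pieces and a piece with planar indifference sets (see also Dekel, 1986). Segal (2023) studies versions of these axioms that use a single mixture weight. The form of our exceptional class is due to Chew, Epstein and Segal. Statistics such as the variance are not monotone, so Appendix B proves the version we need without monotonicity.

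## 2 PROBLEM SETUP

### 2.1 FAIRNESS AS PARITY OF A STATISTIC

Let $A\in\{0,\dots,K\}$, $K\ge1$, be the sensitive attribute, with $\pi_a=\mathbb P(A=a)>0$. A model $f$ produces the outcome $W=(f(X),Y)$, and $Q_a$ denotes the law of $W$ given $A=a$.

The laws $Q_a$ range over a convex family $\mathcal P$. We assume that the line through any two points of $\mathcal P$ meets $\mathcal P$ in an open interval, and we call this interval a *line*. Examples are the confusion matrices with positive entries, and the densities on $[0,1]$ bounded away from zero and infinity. A *slice* is the intersection of $\mathcal P$ with the affine hull of finitely many of its points. It is an open convex subset of that hull.

A *statistic* is a map $T:\mathcal P\to\mathbb R$ that is continuous on every slice.

**Definition 2.1** ($T$-parity). *The model is fair with respect to $A$ if $T(Q_0)=\dots=T(Q_K)$.*

The linear-fractional notions of CPF correspond to $T(Q)=\mathbb E_Q[g(W)]/\mathbb E_Q[h(W)]$.

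### 2.2 LOCALLY PRIVATE MECHANISMS

The learner sees a finitely valued report $Z$ with $Z\perp\!\!\!\perp(X,Y)\mid A$. The mechanism is $\varepsilon$-private, for $\varepsilon<\infty$, if $\mathbb P(Z=z\mid A=a)\le e^\varepsilon\,\mathbb P(Z=z\mid A=a')$ for all $z,a,a'$. After discarding outputs of probability zero, the law of $W$ given $Z=z$ is

$$\widetilde Q_z=\sum_a M_{za}Q_a,\qquad M_{za}\triangleq\mathbb P(A=a\mid Z=z)>0. \tag{2.1}$$

*Randomized response* (Warner, 1965) reports each wrong group with probability $\gamma=1/(K+e^\varepsilon)$, where $\varepsilon>0$. We write $\psi=1-(K+1)\gamma$.

**Definition 2.2** (Mirrored mechanism). *The matrix $M$ is mirrored if $K=1$ and its rows take exactly two distinct values, of the form $(p,1-p)$ and $(1-p,p)$.*

### 2.3 INVARIANCE

The model is fair with respect to $Z$ if $T(\widetilde Q_z)$ does not depend on $z$.

**Definition 2.3** (Invariance). *Fix $M$. We say that $T$-parity is preserved if, for all $Q_0,\dots,Q_K\in\mathcal P$, fairness with respect to $A$ implies fairness with respect to $Z$. It is sound if the converse implication always holds. It is invariant if it is both preserved and sound.*

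Under invariance, the private and non-private population training problems have the same feasible set, whatever the model class.

### 2.4 FLAT AND PIECEWISE QUADRATIC STATISTICS

**Definition 2.4** (Flat statistic). *A level $t$ is flat if every line through two points of $\{T=t\}$ is contained in $\{T=t\}$. The statistic is flat if all its levels are flat.*

The level sets of a nonconstant flat statistic are hyperplane sections of $\mathcal P$ (Lemma A.4). Every statistic defined by an estimating equation,

$$T(Q)=t\iff \mathbb E_Q[V(t,W)]=0, \tag{2.2}$$

is flat. This covers linear-fractional statistics ($V=g-th$), as well as quantiles and expectiles.

A *quadratic* is a function $q(Q)=B(Q,Q)$, where $B$ is symmetric and affine in each argument. Examples are the variance, the covariance, and Gini's mean difference.

**Definition 2.5** (Piecewise quadratic statistic). *A statistic is piecewise quadratic if there are $-\infty\le\alpha\le\beta\le\infty$ such that every level in $[\alpha,\beta]$ is flat and, on each of $\{T\le\alpha\}$ and $\{T\ge\beta\}$, $T$ is a strictly monotone function of some quadratic.*

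This class contains the flat statistics ($\alpha=-\infty$, $\beta=\infty$) and the quadratics ($\alpha=\beta=\infty$).

## 3 INVARIANT FAIRNESS NOTIONS

Our main result decides invariance for every statistic and every mechanism (see Appendix C for the proof).

**Theorem 3.1** (Classification of invariant notions). *Let $T$ be a nonconstant statistic, and fix $M$ as in (2.1).*

1. *If $\operatorname{rank}M<K+1$, then $T$-parity is not sound.*
2. *If $\operatorname{rank}M=K+1$ and $M$ is not mirrored, then $T$-parity is invariant if and only if $T$ is flat.*
3. *If $M$ is mirrored, then $T$-parity is invariant if and only if $T$ is piecewise quadratic.*

In particular, invariance under one non-mirrored mechanism, however little noise it adds, forces invariance under all full-rank mechanisms and all group proportions.

Most classification metrics are rational functions of the confusion matrix. Among these, the sufficient condition of CPF is also necessary.

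**Corollary 3.2** (Rational statistics). *Let $\mathcal P$ be the set of positive distributions on a finite set, and let $T$ be a nonconstant rational function without poles in $\mathcal P$. Let $M$ have rank $K+1$ and not be mirrored. Then $T$-parity is invariant if and only if $T$ is an injective function of $\mathbb E_Q[g]/\mathbb E_Q[h]$ for some $g$ and some nonzero $h\ge0$.*

A data collector who knows the group proportions can try to design a mirrored mechanism. This takes a minimum privacy budget.

**Corollary 3.3** (Privacy threshold for quadratic notions). *Let $T$ be piecewise quadratic but not flat. Then $T$-parity is invariant under some $\varepsilon$-private mechanism if and only if*

$$K=1\quad\text{and}\quad\varepsilon>2\,|\log(\pi_0/\pi_1)|.$$

*It is invariant under randomized response if and only if $K=1$ and $\pi_0=\pi_1$.*

An auditor may care only about soundness and accept that some fair models are rejected. Under randomized response, outside the balanced two-group case, this admits no further notions (see Appendix D).

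**Theorem 3.4** (Soundness forces flatness). *Consider randomized response with $K\ge2$, or with $K=1$ and $\pi_0\ne\pi_1$. Then $T$-parity is sound if and only if $T$ is flat.*

For a non-flat statistic, some unfair model therefore has a reported gap of exactly zero. Tightening the fairness tolerance, as Lamy et al. (2019) do for linear constraints, cannot exclude that model. If the budget and the group proportions are unknown, no other use of the data identifies it either.

**Corollary 3.5** (Non-identifiability). *Let $T$ be non-flat and $0<\varepsilon'<\varepsilon<\infty$. There are a fair population and an unfair population that give the same law of $(W,Z)$ under randomized response with budgets $\varepsilon$ and $\varepsilon'$, respectively.*

### 3.1 GENERAL THEORY

We give two extensions.

**Several statistics at once.** Notions such as equalized odds or equality of ROC curves compare vectors or functions. Definitions 2.1, 2.3 and 2.4 apply to them unchanged.

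**Theorem 3.6** (General parity notions). *Let $T$ take values in a metric space and be continuous on lines. Consider randomized response with $K\ge2$, or with $K=1$ and $\pi_0\ne\pi_1$. Then $T$-parity is invariant if and only if $T$ is flat.*

For example, joint parity of the mean and the variance is invariant, because it is parity of the first two moments.

**Efficiency.** We next compute the cost of privacy for flat notions. Take $K=1$, randomized response, and $T$ as in (2.2). For a model $f_\theta$, let $T_a(\theta)$ be the statistic of group $a$, and let $c(\theta)=T_1(\theta)-T_0(\theta)$ be the fairness violation. Put

$$v_{t,\theta}=V\big(t,(f_\theta(X),Y)\big),\qquad \Psi_a(t,\theta)=\mathbb E[v_{t,\theta}\mid A=a].$$

Let $\theta^\star$ be fair, with $\kappa=T_0(\theta^\star)=T_1(\theta^\star)$. Write $\mathbb P_n$ for the average over $n$ IID samples. We assume the following.

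1. **smoothness:** Each $T_a$ is continuous at $\theta^\star$. Each $\partial_t\Psi_a$ exists near $(\kappa,\theta^\star)$ and is continuous at that point, with value $-m_a<0$.
2. **concentration:** Near $(\kappa,\theta^\star)$ the functions $v_{t,\theta}$ form a Donsker class, and they are $L^2$-continuous at that point. Also, $\nu_a\triangleq\operatorname{Var}[v_{\kappa,\theta^\star}\mid A=a]>0$.
3. **consistency and feasibility:** The estimators $(\widehat t_n,\widehat\theta_n)$ and $(\widetilde t_n,\widetilde\theta_n)$ converge in probability to $(\kappa,\theta^\star)$. For $a\in\{0,1\}$, both $\mathbb P_n[v_{\widehat t_n,\widehat\theta_n}\mathbf 1\{A=a\}]$ and $\mathbb P_n[v_{\widetilde t_n,\widetilde\theta_n}\mathbf 1\{Z=a\}]$ are $o_p(n^{-1/2})$.

The last condition says that $\widehat\theta_n$ is empirically fair for $A$ and $\widetilde\theta_n$ is empirically fair for $Z$.

**Theorem 3.7** (Privacy cost for flat notions). *Under these assumptions, $\sqrt n\,c(\widehat\theta_n)\xrightarrow{d}\mathcal N(0,\sigma^2)$ and $\sqrt n\,c(\widetilde\theta_n)\xrightarrow{d}\mathcal N(0,\widetilde\sigma^2)$. The asymptotic relative efficiency is*

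$$\frac{\sigma^2}{\widetilde\sigma^2}=\frac{(1-2\gamma)^2r_1(r_1+r_2)}{\{\gamma r_1+1-\gamma\}^2\{(1-\gamma)r_1r_2+\gamma\}+\{(1-\gamma)r_1+\gamma\}^2\{\gamma r_1r_2+1-\gamma\}}, \tag{3.1}$$

*where $r_1=\dfrac{\pi_0m_0}{\pi_1m_1}$ and $r_2=\dfrac{\nu_0/m_0}{\nu_1/m_1}$.*

The right side is the function $\varphi(\gamma,r_1,r_2)$ that CPF obtains for $V=g-th$.

## 4 EXAMPLES

**Quantile parity.** For the $p$-quantile of a score $S$, take $V=p-\mathbf 1\{S\le t\}$. Then $m_a$ is the density of $S$ in group $a$ at the common quantile, and $\nu_a=p(1-p)$. For balanced groups $r_1r_2=1$, and (3.1) becomes

$$\frac{(1-2\gamma)^2}{1-2\gamma(1-\gamma)(m_0-m_1)^2/(m_0^2+m_1^2)}.$$

This exceeds $(1-2\gamma)^2$ whenever $m_0\ne m_1$. So the bound $\varphi\le(1-2\gamma)^2$, stated in a remark in CPF, does not hold for all $r_1,r_2$.

**Variance parity.** Let $c$ and $\widetilde c$ be the true and reported variance gaps of a score. Let $\Delta$ be the difference of its group means, and let $p_z=M_{z1}$. The law of total variance gives

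$$\widetilde c=(p_1-p_0)\{c+(1-p_0-p_1)\Delta^2\}.$$

Under randomized response, a model with $\widetilde c=0$ therefore has

$$c=-\frac{\gamma(1-\gamma)(\pi_0-\pi_1)}{\mathbb P(Z=0)\,\mathbb P(Z=1)}\,\Delta^2 .$$

For $\pi_0=0.7$ and $\varepsilon=\log3$, this is $-0.3125\,\Delta^2$. More data does not reduce it.

**AUC, Matthews correlation, and Cohen's kappa.** Let $\widehat Y$ and $Y$ be independent Bernoulli$(1/4)$ variables under $Q$, and independent Bernoulli$(1/2)$ variables under $Q'$. Under $(1-u)Q+uQ'$, the Matthews correlation, Cohen's kappa, and $2\,\mathrm{AUC}-1$ all equal

$$\frac{u(1-u)}{(1+u)(3-u)}.$$

This vanishes at $u=0$ and $u=1$ but is not symmetric about $u=1/2$. By Proposition B.1, none of the three statistics is piecewise quadratic. By Theorem 3.1, none is invariant under any mechanism, for any group proportions.

## 5 SUMMARY AND DISCUSSION

In this work, we determine when privatized groups can replace true groups in a parity constraint. Apart from the mirrored two-group case, the statistic must be flat. For regular flat statistics and two groups, the cost of randomized response is the efficiency loss (3.1). For non-flat statistics, the substitution can leave a fairness violation at the population level.

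A learner who knows a full-rank $M$ can still invert (2.1) and evaluate any statistic. Our results say when that step can be skipped, and Corollary 3.5 shows that knowledge of this kind is otherwise needed. We have not classified vector-valued statistics under mirrored mechanisms, nor treated mechanisms that depend on $(X,Y)$. Both are natural next steps.

## A STATISTICS ALONG A LINE

In the appendices, letters such as $x$ and $y$ denote points of $\mathcal P$. We identify a line with an open interval $J\subset\mathbb R$ and write $F$ for the restriction of $T$ to it. A *plateau* is a nondegenerate interval on which $F$ is constant. A *chord* is a pair $x<y$ with $F(x)=F(y)$, and its *$t$-pivot* is $x+t(y-x)$.

For $\tau\in(0,1)$ and $\lambda>0$, we say that $F$ obeys the **rule $R(\tau,\lambda)$** if rescaling any chord by the factor $\lambda$, about its $\tau$-pivot or its $(1-\tau)$-pivot, gives a chord whenever the new endpoints lie in $J$. Rescaling fixes the pivot, so the rule can be iterated.

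**Lemma A.1.** *If $T$-parity is sound for some $M$ and $F$ has a plateau, then $F$ is constant.*

*Proof.* Suppose a maximal plateau has an endpoint $p\in J$. Fix $x$ in its interior and take any $y$ just beyond $p$. Put $Q_0=y$ and $Q_a=x$ for $a\ne0$. Since $\max_zM_{z0}<1$, every $\widetilde Q_z$ lies in the plateau. Soundness gives $F(y)=F(x)$, contradicting maximality. $\square$

**Lemma A.2.** *If $F$ has a chord and obeys $R(\tau,\rho)$ with $\rho<1$ and $\tau\ne1/2$, then $F$ has a plateau.*

*Proof.* We may assume that $F$ is not constant between the ends of the chord. Replacing $F$ by $-F$ if necessary, we find a chord $x<y$ with $F>F(x)$ on $(x,y)$. Let $m$ maximize $F$ on $[x,y]$. One of the two pivots differs from $m$. Reflecting $J$ if necessary, we have $w_0\triangleq x+t(y-x)<m$ for some $t\in\{\tau,1-\tau\}$.

Fix $w\in(w_0,m)$ and $n\ge1$, and put $t_n=(1-\rho^n)t$. Consider

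$$F(w+(1-t_n)\ell)-F(w-t_n\ell),\qquad \frac{m-w}{1-t_n}\le\ell\le\frac{y-w}{1-t_n}.$$

Both arguments lie in $[x,y]$, because $w>x+t_n(y-x)$. The difference is nonnegative at the smallest $\ell$ and nonpositive at the largest. So some $\ell>0$ gives a chord inside $[x,y]$ whose $t_n$-pivot is $w$. Contracting this chord $n$ times about its $t$-pivot gives the chord $(w,w+\rho^n\ell)$.

Thus every point of $(w_0,m)$ is the left end of arbitrarily short chords. For $w<w'$ in this interval, the largest point of $[w,w']$ at which $F$ equals $F(w)$ must then be $w'$. So $(w_0,m)$ is a plateau. $\square$

**Lemma A.3.** *Let $F$ obey $R(\tau,\lambda)$ with $\lambda>1$, and let $m$ be a local extremum of $F$. Then*

$$F(m-t\ell)=F(m+(1-t)\ell)$$

*for $t\in\{\tau,1-\tau\}$ and every $\ell>0$ for which both arguments lie in $J$.*

*Proof.* For small $h>0$, the function $F(u+h)-F(u)$ has weakly opposite signs at $u=m-h$ and $u=m$. So there is a chord of length $h$ inside $[m-h,m+h]$. Take $h=\ell\lambda^{-n}$ and dilate this chord $n$ times about its $t$-pivot $w_n$. Since $w_n\to m$, all the dilates lie in $J$ for large $n$. Hence $F(w_n-t\ell)=F(w_n+(1-t)\ell)$. Now let $n\to\infty$. $\square$

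**Lemma A.4.** *If $\Gamma=\{T=t\}$ is flat, then $\Gamma=\mathcal P\cap\operatorname{aff}\Gamma$. If $T$ also takes values on both sides of $t$, then $\operatorname{aff}\Gamma$ is a hyperplane of $\operatorname{aff}\mathcal P$. This is the case for every attained level of a nonconstant flat statistic.*

*Proof.* The set $\Gamma$ is convex. Let $x\in\mathcal P$ lie in the affine hull of finitely many points of $\Gamma$. Either $x$ is their barycenter, or the line joining $x$ to their barycenter meets their convex hull in a nondegenerate segment. In both cases $x\in\Gamma$.

Next let $T(p)<t<T(p')$. If $T(x)>t$, the segment $[p,x]$ meets $\Gamma$, so $x\in\operatorname{aff}(\Gamma\cup\{p\})$. This applies in particular to $p'$. If $T(x)<t$, the segment $[p',x]$ gives the same conclusion. So $\operatorname{aff}\Gamma$ has codimension one.

Finally, a flat statistic is strictly monotone on any line that joins two different levels. It therefore takes values on both sides of each. $\square$

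## B SYMMETRIC STATISTICS

Call $m\in J$ a *center* if $F(m+u)=F(m-u)$ whenever $m\pm u\in J$. By continuity, a limit of centers in $J$ is a center. Call $T$ *symmetric* if, on every line, the midpoint of every chord is a center. This is a form of the mixture symmetry of Chew, Epstein & Segal (1991).

**Proposition B.1.** *A statistic is symmetric if and only if it is piecewise quadratic.*

*Proof of the "if" part.* Take a chord with midpoint $m$ on a nonconstant line. Its level is not flat, and we may assume it lies below $\alpha$. The level $\alpha$ is attained at most once on the line, so $J'=\{F\le\alpha\}$ is an interval containing the chord. On $J'$, $F$ is an injective function of a polynomial of degree at most two. This polynomial agrees at the two ends of the chord, so $F(m+u)=F(m-u)$ whenever $m\pm u\in J'$.

Suppose that, as $u$ grows, one of $m\pm u$ leaves $J'$ while both remain in $J$. At the last $u$ for which both lie in $J'$, both have level $\alpha$. This is impossible, so $m$ is a center. $\square$

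For the rest of this appendix, $T$ is symmetric. Then $T$-parity is sound for mirrored $M$, so Lemma A.1 applies. Call a direction $v$ *transversal* at $x$ if $u\mapsto T(x+uv)$ is strictly monotone near $0$.

**Lemma B.2.**

1. *On a nonconstant line, each value is taken at most twice. If $x<y$ is a chord with midpoint $m$, then $F$ is strictly monotone on $[x-\delta,m]$ and on $[m,y+\delta]$ for small $\delta>0$.*
2. *If $v\ne0$ is not transversal at $x$, then $x$ is a center of the line through $x$ with direction $v$.*
3. *If $v$ is transversal at $x$, there is $\delta>0$ such that $u\mapsto T(x'+uv')$ is strictly monotone on $[-\delta,\delta]$, in the same sense, for all $(x',v')$ close to $(x,v)$ in a given slice.*

*Proof.* (1) Suppose $F$ agrees at $x<y<w$. Then $F(x+u)=F(y-u)=F(w+u)$ for small $u$, so all points near $(x+w)/2$ are centers. This creates a plateau, contradicting Lemma A.1. Given a chord, reflection in $m$ then shows that $F$ is injective on each of the two intervals.

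(2) There are chords arbitrarily close to $x$, and their midpoints are centers.

(3) Let $F(u)=T(x+uv)$ be, say, strictly increasing on $[-3\delta,3\delta]$. The inequalities $F(\delta)>F(-\delta)$ and $F(u+2\delta)>F(u-2\delta)$ for $|u|\le\delta$ persist under small changes of $(x,v)$. They exclude centers in $[-\delta,\delta]$, and hence chords there. $\square$

We now show that symmetry yields derivatives once the levels are relabeled. A *scale* at level $t$ is a continuous strictly increasing real function $r$ defined near $t$.

**Lemma B.3.** *Suppose $x$ has a transversal direction. Then there is a scale $r$ at level $T(x)$ such that $r\circ T$ has a nonzero derivative at $x$ in some direction. For any such $r$, the derivative $D_x(v)$ of $r\circ T$ at $x$ exists in every direction $v$, is linear in $v$, and is nonzero exactly when $v$ is transversal.*

*Proof.* Let $e$ be transversal, with $T$ increasing along $e$. Let $r_e$ be the local inverse of $s\mapsto T(x+se)$. This is a scale of the required kind. Fix $w$ not parallel to $e$, and put $S(u,s)=r_e(T(x+uw+se))$.

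By Lemma B.2(3), $S$ is strictly increasing in $s$ on a small rectangle about the origin. Narrow the rectangle so that $S$ is positive on its top edge and negative on its bottom edge. For small $\sigma$, the set $\{S=\sigma\}$ is then a graph $s=g_\sigma(u)$, jointly continuous in $(\sigma,u)$, with $g_\sigma(0)=\sigma$.

If a line meets this graph three times, then $T$ is constant on that line, and $g_\sigma$ is affine. Otherwise the second divided difference of $g_\sigma$ never vanishes, so it has constant sign. Thus every $g_\sigma$ is convex or concave.

Suppose the one-sided derivatives of $g_0$ at $0$ differ. For any slope $b$ strictly between them, the line $s=bu$ stays on one side of the graph, so it is not transversal at $x$. By Lemma B.2(2), $S(u,bu)=S(-u,-bu)$. For two such slopes $b<b'$ and small $u>0$, we get the contradiction

$$S(u,bu)<S(u,b'u)=S(-u,-b'u)<S(-u,-bu)=S(u,bu).$$

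So $k=g_0'(0)$ exists.

For $0<|u|\le\eta$, the slope $(g_\sigma(u)-\sigma)/u$ lies between its values at $u=\pm\eta$. Letting $\sigma\to0$ and then $\eta\to0$ shows that this slope tends to $k$ as $(\sigma,u)\to0$. Substituting $\sigma=S(u,s)$ gives

$$S(u,s)=s-ku+o(|u|).$$

Hence $r_e\circ T$ is differentiable at $x$ on every plane through $x$ containing the direction $e$. A direction with nonzero derivative is transversal by Lemma B.2(2). A direction with zero derivative is tangent to the convex or concave graph $g_0$, so it is not transversal.

Now let $r\circ T$ have a nonzero derivative at $x$ along some $e$, oriented so that this derivative is positive. Then $e$ is transversal, and $r\circ r_e^{-1}$ has a nonzero derivative at $0$. The conclusions above therefore pass to $r\circ T$. In particular $D_x$ is nonzero on every transversal direction, so any such direction can play the role of $e$. Thus $D_x$ is linear on every plane containing a transversal direction, and it vanishes on all other planes. So it is linear. $\square$

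Call two distinct points of the same level *linked* if $T$ is not constant on their line. By Lemma B.2(1), this holds exactly when the line is transversal at one of them, and then it is transversal at both. A level is non-flat exactly when it contains a linked pair. Identity (B.1) below plays the role of the lemma of tangents in Segre's (1955) characterization of conics.

**Lemma B.4.** *For each non-flat level $t$, there is a quadratic $q_t$ that vanishes on $\Gamma=\{T=t\}$ and has degree exactly two on the line through any linked pair in $\Gamma$.*

*Proof.* Let $\Gamma^\circ$ be the set of points of $\Gamma$ that belong to a linked pair. By Lemma B.2(3), if $x$ is linked to $y$, then so is every point of $\Gamma$ close to $x$ in a given slice.

*The links connect $\Gamma^\circ$.* Take linked pairs $\{x,y\}$ and $\{x',y'\}$ with no common point and no link between them. The segment $[x,x']$ lies in $\Gamma$, and a point $w\ne x$ on it close to $x$ is linked to $y$. For a scale given by Lemma B.3 at $y'$, we have $D_{y'}(x-y')=0$ and $D_{y'}(x'-y')\ne0$. So $D_{y'}(w-y')\ne0$, and $w$ is linked to $y'$ as well.

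*The set $\Gamma^\circ$ spans $\operatorname{aff}\mathcal P$.* Let $x$ be linked to $y$, and put $e=y-x$. For any direction $w$ not parallel to $e$, the points $x+uw+g_0(u)e$ from the proof of Lemma B.3 lie in $\Gamma^\circ$ for small $u$.

*One scale serves all of $\Gamma^\circ$.* For linked $x,y$, symmetry gives $T(x+u(y-x))=T(y+u(x-y))$ for small $u$. A scale as in Lemma B.3 at $x$ is therefore also such a scale at $y$. By connectedness we may use a single scale throughout $\Gamma^\circ$. Define the affine functions $L_x(w)=D_x(w-x)$. Differentiating the last equality gives

$$L_x(y)=L_y(x)\qquad\text{for all }x,y\in\Gamma^\circ, \tag{B.1}$$

where both sides vanish if the points are not linked.

For affine combinations $w=\sum_ia_ix_i$ and $w'=\sum_jb_jy_j$ of points of $\Gamma^\circ$, define

$$B(w,w')=\sum_ia_iL_{x_i}(w')=\sum_jb_jL_{y_j}(w).$$

The two sums agree by (B.1). So $B$ is well defined, symmetric, and affine in each argument. Put $q_t(w)=B(w,w)$. It vanishes on $\Gamma^\circ$, and for linked $x,y$,

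$$q_t(x+u(y-x))=2u(1-u)L_x(y),\qquad L_x(y)\ne0.$$

Finally, let $w\in\Gamma\setminus\Gamma^\circ$ and $x\in\Gamma^\circ$. Their line lies in $\Gamma$, and its points near $x$ lie in $\Gamma^\circ$. So $q_t$ vanishes on the whole line, including at $w$. $\square$

*Proof of the "only if" part of Proposition B.1.*

**Step 1: nearby levels share a quadratic.** Take a linked pair at level $t$. By Lemma B.2(1), its line crosses each level $s$ in an open interval $U\ni t$ exactly twice. So the set $\mathcal N$ of non-flat levels is open.

Fix $s\in U\setminus\{t\}$ and a slice containing this line. Every nearby line in the slice is nonconstant and crosses the levels $s$ and $t$ in two nested chords. Reflection in the midpoint of the outer chord permutes the ends of the inner one, so the two chords have the same midpoint. Hence $q_s$ and $q_t$ have the same vertex on each such line.

In coordinates on the slice, write $q_t(w)=w^\top H_tw+2b_t^\top w+c_t$ with $H_t$ symmetric. Equality of the vertices on the line $w+\mathbb Rv$ reads

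$$(v^\top H_sv)\,v^\top(H_tw+b_t)=(v^\top H_tv)\,v^\top(H_sw+b_s).$$

This holds on an open set of pairs $(w,v)$, hence identically. The terms in $w$ give $(v^\top H_sv)H_tv=(v^\top H_tv)H_sv$, which says that $v^\top H_sv/v^\top H_tv$ has zero gradient where it is defined. So $H_s=kH_t$ for some $k\ne0$, and then $b_s=kb_t$. Thus $q_s=kq_t+k'$ on the slice. The original line determines $k$ and $k'$, so this identity holds on all of $\mathcal P$.

**Step 2: one quadratic for each component.** Let $I=(i_-,i_+)$ be a component of $\mathcal N$. By Step 1 and connectedness, all $q_s$ with $s\in I$ are invertible affine functions of a single quadratic $q$. Since $q_s$ vanishes on level $s$, we have $q=\chi(T)$ on $T^{-1}(I)$ for some function $\chi$.

Near an end of a linked pair, both $q$ and $T$ are continuous and strictly monotone along its line. So $\chi$ is continuous and locally strictly monotone, hence strictly monotone on $I$.

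Suppose that $T(w)$ is an endpoint of $I$. Join $w$ to a point of $T^{-1}(I)$. The level of $w$ is flat, so it occurs only once on this line, and $w$ is a limit of points of the segment with levels in $I$. By continuity, the relation $q=\chi(T)$ extends to $\{i_-\le T\le i_+\}$, with $\chi$ still strictly monotone.

**Step 3: components lie at the ends of the range.** Suppose $T$ takes a value below $i_-$ and a value above $i_+$. Work in a slice containing two such points and a linked pair with level in $I$. By Lemma A.4, the levels $i_-$ and $i_+$ span hyperplanes. The polynomial $q$ is constant on each hyperplane, with different values. So the hyperplanes are parallel, say $\{\ell=0\}$ and $\{\ell=1\}$ for an affine function $\ell$.

It follows that $q-\chi(i_-)=\ell\ell'$, where $\ell'$ is affine and constant on $\{\ell=1\}$. Hence $q=P(\ell)$ for a polynomial $P$ of degree at most two.

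The functions $T-i_-$ and $T-i_+$ each have constant and opposite signs on the two sides of their hyperplane. So $T\in I$ exactly when $0<\ell<1$. On $(0,1)$, the polynomial $P$ therefore lies strictly between $P(0)$ and $P(1)$, which forces it to be strictly monotone there. The two linked points then have the same value of $\ell$, so $q$ is constant on their line. This contradicts Lemma B.4.

Thus every component of $\mathcal N$ starts at $\inf T$ or ends at $\sup T$. If a component starts at $\inf T$, let $\alpha$ be its upper endpoint, and otherwise let $\alpha=-\infty$. If a component remains, let $\beta$ be its lower endpoint, and otherwise let $\beta=\infty$. Step 2 now gives Definition 2.5. $\square$

## C PROOF OF THEOREM 3.1 AND ITS COROLLARIES

**Part 1.** Take $w\ne0$ with $Mw=0$. Since $M\mathbf 1=\mathbf 1$, we have $w_i\ne w_j$ for some $i,j$. On any line, put $Q_a=x+\delta w_a$ with $\delta$ small. Every $\widetilde Q_z$ equals $x$, so soundness would give $F(x+\delta w_i)=F(x+\delta w_j)$. Varying $x$ and $\delta$ shows that $F$ is locally constant. Then $T$ would be constant.

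**Part 2.** Let $T$ be flat. The $\widetilde Q_z$ are convex combinations of the $Q_a$. A left inverse $N$ of $M$ satisfies $N\mathbf 1=NM\mathbf 1=\mathbf 1$, so the $Q_a$ are affine combinations of the $\widetilde Q_z$. Invariance follows from the first statement of Lemma A.4. This argument does not require $T$ to be real-valued.

Conversely, let $T$-parity be invariant. Take a group $i$ and outputs $z,z'$ with $M_{zi}<M_{z'i}$. Place $Q_i$ at either end of a chord and all the other groups at the other end. Preservation then gives the rule

$$R(\tau,\rho),\qquad\rho=M_{z'i}-M_{zi},\qquad\tau=\frac{M_{zi}}{1-\rho}. \tag{C.1}$$

Here $\tau=1/2$ exactly when $M_{zi}+M_{z'i}=1$. We can choose $i,z,z'$ to avoid this equality.

- If $K=1$, a column of $M$ has at least two distinct values. If it has exactly two, they do not sum to one, because $M$ is not mirrored. If it has three or more, some two of them do not sum to one.
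- If $K\ge2$, two distinct rows differ in at least two columns. If their entries summed to one in both of these columns, all their other entries would vanish, contradicting (2.1).

By Lemmas A.2 and A.1, $T$ is constant on every line that has a chord. So $T$ is flat.

**Part 3.** For mirrored $M$, put $\rho=|1-2p|$. Preservation is the rule $R(1/2,\rho)$ on every line, and soundness is the rule $R(1/2,1/\rho)$. A symmetric statistic obeys both.

Conversely, assume both rules. By Lemma A.3, every local extremum is a center. Contracting a chord repeatedly gives chords that shrink to its midpoint, and each of these encloses a local extremum. So the midpoint is a limit of centers, and $T$ is symmetric. Proposition B.1 completes the proof. $\square$

*Proof of Corollary 3.2.* An injective function of a linear-fractional statistic is flat, which gives one direction.

For the other, let $T$ be flat. Write $T=N/D$, where $N$ and $D$ are coprime homogeneous polynomials of equal degree in the $d$ outcome probabilities. By Lemma A.4, each attained level $t$ is cut out by a linear form $\ell_t$. These forms are infinitely many and pairwise non-proportional. The polynomial $N-tD$ vanishes on an open part of $\ker\ell_t$, so it is divisible by $\ell_t$.

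For $s\ne t$, both $N$ and $D$ therefore vanish on $\ker\ell_s\cap\ker\ell_t\subset\mathbb C^d$. The common zero set of two coprime polynomials has finitely many irreducible components, each of codimension at least two. So there are only finitely many planes $\operatorname{span}(\ell_s,\ell_t)$, and one of them, $\Pi$, contains infinitely many $\ell_t$. A form $\ell_s\notin\Pi$ would span infinitely many different planes with these. Hence every $\ell_t$ lies in $\Pi$.

Different levels are disjoint, so the forms in $\Pi$ have no common zero in $\mathcal P$. A basis of $\Pi$ thus maps the open positive orthant onto an open convex cone in $\mathbb R^2$ that omits the origin. By separation, some $h\in\Pi$ is positive on $\mathcal P$, so its coefficients are nonnegative. Complete it to a basis $(g,h)$. Each $\ell_t$ has a zero in $\mathcal P$, so it is proportional to $g-\kappa_th$ for some $\kappa_t$. Hence $T$ and $g/h$ have the same level sets. $\square$

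*Proof of Corollary 3.3.* By Theorem 3.1, we must decide when $M$ can be mirrored. Take $K=1$ and assume $\omega\triangleq\pi_1/\pi_0\le1$. By Bayes' rule, $M$ is mirrored exactly when the likelihood ratio $\mathbb P(Z=z\mid A=1)/\mathbb P(Z=z\mid A=0)$ takes two values $L_-<1<L_+$ with

$$\omega^2L_-L_+=1.$$

This forces $e^\varepsilon\ge L_+>\omega^{-2}$.

Conversely, if $e^\varepsilon>\omega^{-2}$, take $L_+=e^\varepsilon$ and $L_-=\omega^{-2}e^{-\varepsilon}\in[e^{-\varepsilon},1)$. These ratios are realized by the binary mechanism with

$$\mathbb P(Z=1\mid A=0)=\frac{1-L_-}{L_+-L_-},\qquad\mathbb P(Z=1\mid A=1)=L_+\,\frac{1-L_-}{L_+-L_-}.$$

Randomized response has $L_-L_+=1$, so it is mirrored exactly when $\omega=1$. $\square$

## D RANDOMIZED RESPONSE

For randomized response $M$ is invertible, so flat statistics are invariant by Appendix C. It remains to prove the converse directions of Theorems 3.4 and 3.6.

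Put $\widetilde\pi_a=\gamma+\psi\pi_a$ and $\overline Q=\sum_a\widetilde\pi_a\widetilde Q_a$. Inverting (2.1) gives

$$Q_a=\widetilde Q_a+\frac{\gamma}{\psi\pi_a}(\widetilde Q_a-\overline Q).$$

Order the groups so that $\pi_0\le\dots\le\pi_K$. The hypothesis of either theorem gives $\widetilde\pi_0<1/2$. The reported laws $\widetilde Q_0=x$ and $\widetilde Q_a=y$ for $a\ge1$ arise from $Q_0=x-e_0(y-x)$ and $Q_a=y+e_a(y-x)$, where

$$e_0=\frac{\gamma(1-\widetilde\pi_0)}{\psi\pi_0},\qquad e_a=\frac{\gamma\widetilde\pi_0}{\psi\pi_a},\qquad e_0>e_1\ge\dots\ge e_K>0.$$

All the $Q_a$ lie in $\mathcal P$ as soon as $Q_0$ and $Q_1$ do. Using a chord in both orders, soundness gives the rule

$$R(\tau,\lambda),\qquad\lambda=1+e_0+e_1>1,\qquad\tau=\frac{e_0}{e_0+e_1}>\frac12. \tag{D.1}$$

*Proof of Theorem 3.4.* If $F$ has a chord, it has a local extremum $m$. Put $r=(1-\tau)/\tau<1$. Lemma A.3, used with both pivots, gives

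$$F(m-u)=F(m+ru)=F(m-r^2u)$$

for small $u>0$. Iterating gives $F(m-u)=F(m)$. So $F$ has a plateau, and it is constant by Lemma A.1. $\square$

*Proof of Corollary 3.5.* Composing two randomized responses multiplies their values of $\psi$. So the mechanism with budget $\varepsilon'$ is some randomized response $\mathcal R$ followed by the one with budget $\varepsilon$. Choose unequal group proportions. By Theorem 3.4, some law of $(W,A)$ is unfair for $A$ but fair for $A'=\mathcal R(A)$. The populations $(W,A')$ and $(W,A)$ are as required. $\square$

*Proof of Theorem 3.6.* Soundness gives (D.1), and preservation gives a rule $R(\tau',\rho)$ with $\rho<1$, as in (C.1). Neither derivation uses real values. Suppose $F$ has a chord of length $\ell$, and put $\Lambda=\{\ell\lambda^k:k\in\mathbb Z\}$.

Call $m\in J$ an *anchor* if there are chords whose ends converge to $m$ and whose lengths are $\ell\lambda^{-k_n}(1+o(1))$ for some integers $k_n\to\infty$. By a diagonal argument, the anchors form a closed subset of $J$. We use two facts.

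(a) *The $\tau'$-pivot and the $(1-\tau')$-pivot of a chord with length in $\Lambda$ are anchors.* Contract the chord repeatedly about the pivot. By Dirichlet's approximation theorem, there are integers $j_n,k_n\to\infty$ with $\rho^{j_n}\lambda^{k_n}\to1$, so a subsequence of the contracted chords has the required lengths.

(b) *If $m$ is an anchor, $h\in\Lambda$ and $t\in\{\tau,1-\tau\}$, then $(m-th,\,m+(1-t)h)$ is a chord whenever its ends lie in $J$.* Dilate the short chords near $m$ about their $t$-pivots until their lengths are $h(1+o(1))$, and pass to the limit.

By (a), an anchor exists. By (a) and (b), if $m$ is an anchor, then so is $m+(t'-t)h$ for all small $h\in\Lambda$, all $t\in\{\tau,1-\tau\}$ and all $t'\in\{\tau',1-\tau'\}$. The set of differences $t'-t$ is symmetric about zero. It contains a nonzero number because $\tau\ne1/2$. So every anchor is a limit of anchors from both sides.

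A nonempty closed subset of $J$ with this property is all of $J$. By (b), $F(x+h)=F(x)$ whenever $h\in\Lambda$ and $x,x+h\in J$. Since $\Lambda$ contains arbitrarily small numbers and $F$ is continuous, $F$ is constant. $\square$

## E PROOF OF THEOREM 3.7

Put $\xi_a=(\mathbf 1\{Z=a\}-\gamma)/\psi$, so that $\mathbb E[\xi_a\mid X,A,Y]=\mathbf 1\{A=a\}$. Write $v^\star=v_{\kappa,\theta^\star}$. Each $\xi_a$ is a linear combination of $\mathbf 1\{Z=0\}$ and $\mathbf 1\{Z=1\}$. So feasibility gives $\mathbb P_n[v_{\widetilde t_n,\widetilde\theta_n}\xi_a]=o_p(n^{-1/2})$.

We use the following fact (van der Vaart, 1998, Lemma 19.24). If random functions $\phi_n$ lie in a Donsker class and $\|\phi_n-\phi\|_{L^2}\to0$ in probability, then $(\mathbb P_n-\mathbb E)(\phi_n-\phi)=o_p(n^{-1/2})$. Multiplying an $L^2$-bounded Donsker class by the bounded variable $\xi_a$ keeps it Donsker. Hence

$$\pi_a\Psi_a(\widetilde t_n,\widetilde\theta_n)=-\mathbb P_n[v^\star\xi_a]+o_p(n^{-1/2}).$$

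Since $\Psi_a(T_a(\theta),\theta)=0$, the mean value theorem gives

$$\Psi_a(\widetilde t_n,\widetilde\theta_n)=(m_a+o_p(1))\{T_a(\widetilde\theta_n)-\widetilde t_n\}.$$

Put $\mu_a=\pi_am_a$ and $s_a=\pi_a\nu_a$. Solving for $T_a(\widetilde\theta_n)-\widetilde t_n$ and subtracting eliminates $\widetilde t_n$:

$$c(\widetilde\theta_n)=-\mathbb P_n\big[v^\star(\xi_1/\mu_1-\xi_0/\mu_0)\big]+o_p(n^{-1/2}).$$

The summand has mean zero, so the central limit theorem applies. Computing its second moment separately on $\{Z=0\}$ and $\{Z=1\}$ gives

$$\widetilde\sigma^2=\frac{\{\gamma\mu_0+(1-\gamma)\mu_1\}^2\{(1-\gamma)s_0+\gamma s_1\}+\{(1-\gamma)\mu_0+\gamma\mu_1\}^2\{\gamma s_0+(1-\gamma)s_1\}}{(1-2\gamma)^2\mu_0^2\mu_1^2}.$$

The same argument with $\gamma=0$ applies to $\widehat\theta_n$ and gives $\sigma^2=s_0/\mu_0^2+s_1/\mu_1^2$. Substituting $\mu_0/\mu_1=r_1$ and $s_0/s_1=r_1r_2$ yields (3.1). $\square$
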